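# On sharp thresholds for the Newton direction generalized conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Summary.** Axelsson and Chronopoulos combined Newton directions with exact minimization of the residual over a subspace. Their global convergence estimate deteriorates as the Hölder constant of the Jacobian grows. We study when this is unavoidable for systems with $\|F'-I\|\le q<1$, using exact Newton directions and the Euclidean norm in unrestricted dimension. With a line search, there is a linear rate independent of the smoothness of $F'$ for $q<1/\sqrt2$, and none for $q>1/\sqrt2$. When all directions are retained, the threshold is $q_*\approx0.7136$, defined by an elliptic integral. Above these thresholds the order of the known estimate is attained. A proximal term in the minimization raises the second threshold to $\sqrt3/2$.

*Mathematics Subject Classification:* 65H10; 65Y20

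## 1. Introduction

Newton's method for a nonlinear system
$$F(\xi)=0$$
is usually made globally convergent by forcing the residual to decrease. Here $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $P_V$ for the orthogonal projection onto a subspace $V$.

The NNGCG method of Axelsson and Chronopoulos [1, Sect. 4] needs no steplength rule, because it minimizes the residual over several search directions. With exact linear solves and a memory parameter $r\in\{0,1,\dots,\infty\}$ it reads as follows.

**Algorithm 1.1** NNGCG($r$)

Choose $\xi^0$. **For** $k=0,1,\dots$, while $F(\xi^k)\neq0$, put $r_k=\min(k,r)$ and **do**

1. $p^k=-F'(\xi^k)^{-1}F(\xi^k)$.
2. Let $d^{k+1}$ be the component of $p^k$ orthogonal to the $r_k$ preceding directions $d^j$.
3. Let $\xi^{k+1}$ be any global minimizer of $\|F\|$ on $\xi^k+\operatorname{span}\{d^{k+1},\dots,d^{k+1-r_k}\}$.

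**EndFor**

We study the class $\mathcal F_q$, $0<q<1$, of maps in any dimension such that
$$\|F'(\xi)-I\|\le q\quad\text{for all }\xi. \tag{1}$$
These maps satisfy the definiteness and boundedness assumptions (1)(a,b) of [1], with $\delta_1=1-q$ and $\delta_2=1+q$. In particular the minimizers exist. Conversely, a map satisfying those assumptions belongs to $\mathcal F_q$ with $q^2=1-\delta_1^2/\delta_2^2$ after multiplication by $\delta_1/\delta_2^2$ (see [14]). This multiplication does not change the iterates.

If $F''$ is bounded, the scaling $F\mapsto sF(\cdot/s)$ preserves (1) and lets us assume $\|F''\|\le1$. The proof of [1, Theorem 4.1] then shows that each step lowers $\|F\|$ by at least $(1-q)^2/2$ until $\|F\|\le(1-q)^2$. From there on convergence is quadratic. Let $N_r(q,h)$ be the largest number of steps needed to reach this level, over all such maps and all starting points with $\|F(\xi^0)\|\le h$. Thus
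$$N_r(q,h)\le 2h/(1-q)^2. \tag{2}$$
Polyak and Tremba [10] prove the corresponding bound for a damped Newton method.

The simple iteration $\xi\mapsto\xi-F(\xi)$ needs only $O(\log h)$ steps, so one may suspect that (2) is far too pessimistic. We say that a method *converges uniformly on* $\mathcal F_q$ if
$$\|F(\xi^k)\|\le C\theta^k\|F(\xi^0)\| \tag{3}$$
with $C$ and $\theta<1$ independent of $n$, $F\in\mathcal F_q$ and $\xi^0$. For Algorithm 1.1 this implies $N_r(q,h)=O(\log h)$.

Convergence without a modulus of continuity for $F'$ is known for damped Newton methods when $F$ has a strongly convex potential [5]. It is also known for full Newton steps on piecewise linear systems close to a linear one [4]. The classical failures of Newton's method with a line search [2, 11] involve singular Jacobians, which (1) excludes. Recent lower bounds concern Gauss–Newton type methods [13], subspace minimization of convex functions [8], and contractive fixed point problems with derivative information [6]. Bounds that apply to all algorithms cannot show that (2) is sharp, since the simple iteration is fast. We know of no earlier lower bound of order $h$ for Algorithm 1.1 on $\mathcal F_q$, or of a result measuring the effect of its memory.

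The goal of this article is to find where (3) ends. Define
$$D(q)=\int_0^q\sqrt{\frac{q^2-\tau^2}{1-\tau^2}}\,d\tau=E(q)-(1-q^2)K(q),$$
where $K$ and $E$ are the complete elliptic integrals of modulus $q$. Let $q_*\approx0.7136$ be the root in $(1/\sqrt2,1)$ of
$$2D(q)+\sqrt{2q^2-1}=1. \tag{4}$$
The root exists and is unique, because the left side is increasing and $0<D(q)<q^2$. We prove the following.

| Method | (3) holds if | (3) fails if |
|---|---|---|
| $r=0$ (line search) | $q<1/\sqrt2$ | $q>1/\sqrt2$ |
| $1\le r<\infty$ | $q<1/\sqrt2$ | $q\ge0.73$ |
| $r=\infty$ | $q<q_*$ | $q>q_*$ |
| $r=\infty$ with a proximal term | $q<\sqrt3/2$ | $q>\sqrt3/2$ |

In the first three rows the failure is as large as (2) permits: $N_r(q,h)$ has order $h$. The example for $r=0$ is planar. The others have dimension two more than the number of slow steps.

In Sect. 2 we analyze a single step, and in Sect. 3 we prove uniform convergence below $q_*$. Sect. 4 contains the slowly converging examples. Sect. 5 treats the proximal term.

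## 2. A single step

**Notation.** We put $\sigma=1-q^2$ and, for $q\ge1/\sqrt2$, $\nu=\sqrt{2q^2-1}$.

**Lemma 2.1.** *Let $a\in V$ and $b=f+g$, with $f\in V$ and $g\perp V$. The following are equivalent:*

(a) $\|b-a\|\le q\|a\|$,

(b) $\|b-\sigma a\|\le q\|b\|$,

(c) $\|f-\sigma a\|^2+\sigma\|g\|^2\le q^2\|f\|^2$.

*Proof.* On expansion, each is equivalent to $\sigma\|a\|^2-2(a,b)+\|b\|^2\le0$. □

**Lemma 2.2.** *Let $F\in\mathcal F_q$ and $t=\|P_VF(\xi)\|/\|F(\xi)\|\ge q$. Then*
$$\min_{\xi+V}\|F\|\le\Theta(t)\|F(\xi)\|,\qquad \Theta(t)=qt+\sqrt{\sigma(1-t^2)}.$$
*The function $\Theta$ is strictly decreasing on $[q,1]$, and $\Theta(q)=1$.*

*Proof.* By scaling, assume $\|F(\xi)\|=1$. By (1), $\|F(\xi+a)\|\le\|F(\xi)+a\|+q\|a\|$. Take $a$ in the direction $-P_VF(\xi)$, with length $t-q\sqrt{(1-t^2)/\sigma}\ge0$. The right side is then $\Theta(t)=\cos(\arccos q-\arccos t)$. □

**Theorem 2.1.** *Let $q<1/\sqrt2$ and $F\in\mathcal F_q$. For every $r$, each step of NNGCG($r$) multiplies $\|F\|$ by at most $2q\sqrt{1-q^2}<1$.*

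*Proof.* Lemma 2.1(b) gives $\|F(\xi^k)+\sigma p^k\|\le q\|F(\xi^k)\|$. The span of the search directions contains $p^k$. Hence Lemma 2.2 applies with $t\ge\sqrt\sigma>q$. □

If $\xi$ minimizes $\|F\|$ on $\xi+W$, then $F'(\xi)^{\mathrm T}F(\xi)\perp W$. We next determine how this restricts the following Newton direction.

We use a special case of Parrott's theorem [9] (see also [3]). Suppose that $Tv$ and $T^{\mathrm T}e$ are prescribed for nonzero vectors $v,e$, that both prescriptions give the same value of $(Tv,e)$, and that $\|Tv\|\le q\|v\|$ and $\|T^{\mathrm T}e\|\le q\|e\|$. Then such a matrix $T$ exists with $\|T\|\le q$.

**Lemma 2.3.** *Let $e$ and $d\perp W$ be unit vectors, and let $W_+=W+\mathbb Rd$. Put*
$$c=|(e,d)|,\quad t=\|P_{W_+}e\|,\quad A=\sqrt{q^2-t^2+c^2},\quad B=\sqrt{t^2-\sigma}.$$

(a) *If a matrix $J$ satisfies*
$$\|J-I\|\le q,\qquad J^{\mathrm T}e\perp W,\qquad J^{-1}e\in W_+, \tag{5}$$
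*then $A$ and $B$ are real and*
$$A+B+c\ge1. \tag{6}$$

(b) *If $\sqrt\sigma\le t\le q$ and (6) holds, then some $J$ satisfies (5) with $J^{-1}e\in\operatorname{span}\{P_We,d\}\setminus W$.*

*Proof.* We have $(A+B+c)^2-2(c+A)(c+B)=1-2\sigma$. Thus (6) is equivalent to $(c+A)(c+B)\ge\sigma$.

(a) Put $u=J^{\mathrm T}e$ and $v=\sigma J^{-1}e$. Then $\|u-e\|\le q$, and $\|v-e\|\le q$ by Lemma 2.1. Since $u\perp W$, we get $(u-e,d)^2\le A^2$. Since $v\in W_+$, we get $(v-e,d)^2\le B^2$. Therefore
$$\sigma=(u,v)=(u,d)(v,d)\le(c+A)(c+B).$$

(b) Choose the sign of $d$ so that $(e,d)=c$, and put
$$v=P_We+(c+B)d,\qquad u=e-P_{W_+}e+\mu d,\qquad \mu=\sigma/(c+B).$$
Then $\|v-e\|=q$ and $(u,v)=\sigma$. Also $0<\mu\le c+A$ and $A\ge c$. Hence $|\mu-c|\le A$, which gives $\|u-e\|\le q$.

Prescribe $Tv=v-\sigma e$ and $T^{\mathrm T}e=e-u$. These are compatible because $(u,v)=\sigma$. Lemma 2.1, with $a=e$ and $b=v$, gives $\|Tv\|\le q\|v\|$. Parrott's theorem provides $T$, and $J=I-T$ has the required properties. □

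## 3. Uniform convergence of the untruncated method

We first show that the residual at an approximate minimizer is nearly determined by the position of that point relative to the Galerkin solution. The error in this relation is governed by $D(q)$.

**Notation.** We put $g_0(\tau)=\sqrt{1-\tau^2}$ and
$$\Delta(\tau)=\int_0^\tau\sqrt{\frac{q^2-s^2}{1-s^2}}\,ds,\qquad 0\le\tau\le q.$$
Thus $\Delta(q)=D(q)$ and
$$\Delta'^2+\sigma g_0'^2=q^2. \tag{7}$$

For $F\in\mathcal F_q$, the restriction of $P_VF$ to $V$ differs from the identity by a contraction. It is therefore a $C^1$ diffeomorphism of $V$.

**Lemma 3.1.** *Let $F\in\mathcal F_q$ satisfy $\|F\|\ge1-\eta$ on $V$. Let $\xi,y\in V$ satisfy $\|F(\xi)\|\le1$ and $P_VF(y)=0$. Then, as $\eta\to0$,*
$$\|P_VF(\xi)\|\le q+o(1),\qquad \|P_VF(\xi)-\sigma(\xi-y)\|\le D(q)+o(1),$$
*where the error terms depend only on $q$ and $\eta$.*

*Proof.* The first inequality follows from Lemma 2.2. Write $P_VF(\xi)=sf$ with $\|f\|=1$. We may assume $s>0$, since otherwise $\xi=y$. For $0\le\tau\le s$, define $x(\tau)\in V$ by $P_VF(x(\tau))=\tau f$, and put
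$$z(\tau)=\tau f-\sigma x(\tau),\qquad g(\tau)=F(x(\tau))-\tau f.$$
We must estimate $\|z(s)-z(0)\|$. Lemma 2.1(c), applied to $a=x'$ and $b=F'(x)x'$, gives $\|z'\|^2+\sigma\|g'\|^2\le q^2$. The hypotheses give $\|g(\tau)\|\ge g_0(\tau)-o(1)$ and $\|g(s)\|\le g_0(s)$.

Let $w$ be a fixed nondecreasing Lipschitz function with $w(0)=0$. Interchanging the order of integration,
$$\begin{aligned}\int_0^s w\|g'\|&\ge\int_0^s w'(\tau)\|g(\tau)-g(s)\|\,d\tau\\ &\ge\int_0^s w'(\tau)\big(g_0(\tau)-g_0(s)\big)d\tau-o(1)=\int_0^s w|g_0'|-o(1).\end{aligned}$$
The Cauchy–Schwarz inequality gives $\|z'\|+w\|g'\|\le q\sqrt{1+w^2/\sigma}$. Hence
$$\|z(s)-z(0)\|\le\int_0^s\Big(q\sqrt{1+w^2/\sigma}-w|g_0'|\Big)d\tau+o(1).$$

Fix $a\in(0,q)$. Take $w(\tau)=\sigma\tau/\sqrt{q^2-\tau^2}$ on $[0,a]$, and let $w$ be constant beyond $a$. The integrand equals $\Delta'$ on $[0,a]$. It decreases afterwards, so there it is at most 1. Since $s\le q+o(1)$, we obtain the bound $D(q)+(q-a)+o(1)$. Finally, $a$ can be taken arbitrarily close to $q$. □

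**Theorem 3.1.** *If $q<q_*$, then NNGCG($\infty$) converges uniformly on $\mathcal F_q$.*

*Proof.* By Theorem 2.1 we may assume $q\ge1/\sqrt2$. Put $V_j=\operatorname{span}\{d^1,\dots,d^j\}$. The vector $F'(\xi^j)^{\mathrm T}F(\xi^j)$ is orthogonal to $V_j$ but not to $p^j$. Hence $d^{j+1}\neq0$, and we normalize these directions to be orthonormal.

The residual norms do not increase. It therefore suffices to find $m=m(q)$ such that any $m$ consecutive steps multiply $\|F\|$ by at most $1-1/m$. Suppose that there is no such $m$. After translation and scaling, we have for every $m$ a run and an index $k$ with
$$\xi^k=0,\qquad\|F(0)\|=1,\qquad\|F\|>1-1/m\ \text{ on }V=V_{k+m}.$$
For $j\ge k$, the point $\xi^j$ minimizes $\|F\|$ on $V_j$.

The solution $y\in V$ of $P_VF(y)=0$ satisfies $\|y\|\le1/(1-q)$. By Bessel's inequality, there is an index $j$ with $k\le j<k+m$ and $|(y,d^{j+1})|\le1/((1-q)\sqrt m)$. Since $\xi^j\perp d^{j+1}$, Lemma 3.1 gives
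$$|(F(\xi^j),d^{j+1})|\le D+o(1),\qquad D=D(q).$$

Apply Lemma 2.3(a) with $W=V_j$, $d=d^{j+1}$, $J=F'(\xi^j)$ and $e=F(\xi^j)/\|F(\xi^j)\|$. Let $m\to\infty$ along a subsequence on which $c$ and $t$ converge. The limits satisfy (6), $c\le D$ and $t\le q$. In particular $B\le\nu$.

Since $q<q_*$, we have $2D+\nu<1$. Also $D\ge\pi q^2/4>1/3$, so $\nu<D$. Consequently
$$A^2=c^2+\nu^2-B^2\le D^2+2D(\nu-B)\le(D+\nu-B)^2.$$
This gives $A+B+c\le2D+\nu<1$, contrary to (6). □

## 4. Lower bounds

In each example we first construct a map with the desired minimizers. We then change its Jacobian at those points to obtain the desired Newton directions. The change is spread over many length scales, as in the slow rotations of John [7].

**Lemma 4.1.** *Let $F\in\mathcal F_q$ be smooth with $\|F''\|\le L$, and let $\|J-I\|\le q$. Given a point $x$ and $\rho,\delta>0$, there is a smooth map $\hat F$, equal to $F$ outside the ball of radius $\rho$ about $x$, such that:*

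(a) $\hat F(x)=F(x)$, $\hat F'(x)=J$ and $\|\hat F-F\|\le2\rho$.

(b) *In the ball,* $\|\hat F'-I\|\le q+\rho L+2\delta$ *and* $\|\hat F''\|\le L+C_\delta/\rho$.

(c) *If $((J-F'(x))v,F(x))=0$, then $\|\hat F(x+v)\|^2\ge\|F(x+v)\|^2-8\|v\|^2$.*

*Proof.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes on $[1,\infty)$, and satisfies $|s\chi'(s)|\le\delta$. A slowly varying function of $\log s$ will do. Put $G=J-F'(x)$, so that $\|G\|\le2$, and define
$$\hat F(x+v)=F(x+v)+\chi(\|v\|/\rho)\,Gv.$$
Part (a) is immediate. The Jacobian differs from $(1-\chi)F'(x+v)+\chi J$ by at most $\rho L+2\delta$. This and a second differentiation give (b). Under the hypothesis of (c),
$$|(F(x+v),Gv)|=|(F(x+v)-F(x),Gv)|\le4\|v\|^2,$$
and (c) follows. □

The first example is a zigzag in a valley, in the manner of Wolfe's example for steepest descent [12].

**Theorem 4.1.** *If $q>1/\sqrt2$, then $N_0(q,h)\ge c_qh$ for some $c_q>0$ and all large $h$. This already holds for smooth maps of $\mathbb R^2$.*

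*Proof.* Fix a small $\delta>0$. Let $\psi$ be smooth and even, with $\psi(s)=s^2/4$ for $|s|\le1+\delta$, $|\psi'|\le\frac12+\delta$ and $0\le\psi''\le\frac12$. For large $H$ put
$$F_0(x,y)=\big(H+x/2+\psi(y),\ y\big).$$
Then $\|F_0'-I\|\le1/\sqrt2+\delta$. Start from $\xi^0=(0,1)$, and let $\xi^{k+1}=(x_{k+1},y_{k+1})$ minimize $\|F_0\|$ on the line $L_k=\xi^k+\mathbb R(1,(-1)^k)$.

We claim that $(-1)^ky_k\in(1-4/H,1]$ and $x_k\ge-2k$ for $k\le H/4$. Assume this for $k$, and parametrize $L_k$ by $s=(-1)^{k+1}y$. Then $\|F_0\|^2=\Lambda(s)^2+s^2$, where
$$\Lambda(s)=H+(x_k-|y_k|-s)/2+\psi(s)\ge H/2.$$
The function $\Lambda^2+s^2$ is strictly convex, and its second derivative is at least $H/2$ for $|s|\le1+\delta$. Its derivative changes sign in $(0,1)$, at a point where $s=\Lambda/(\Lambda+2)>1-4/H$. Moreover $x_{k+1}=x_k-|y_k|-|y_{k+1}|$. This proves the claim and shows that
$$\|F_0(\xi^{k+1})\|=\|F_0(\xi^k)\|-1+O(1/H).$$

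Let $J_k$ be $1/\sqrt2$ times the rotation taking the direction of $(1,(-1)^k)$ to that of $F_0(\xi^k)$. Its angle has modulus $\pi/4+O(1/H)$, so $\|J_k-I\|=1/\sqrt2+O(1/H)$. Both $J_k^{-1}F_0(\xi^k)$ and $J_k^{\mathrm T}F_0(\xi^k)$ are parallel to $L_k$, hence perpendicular to $L_{k-1}$.

Apply Lemma 4.1 at each $\xi^k$, with $J=J_k$ and $\rho=\delta$. The balls are disjoint. For small $\delta$ and large $H$, the resulting map $F$ belongs to $\mathcal F_q$, and $\|F''\|$ is bounded independently of $H$.

The line $L_k$ meets only the balls about $\xi^k$ and $\xi^{k+1}$. In the first, $\|F\|\ge\|F_0(\xi^k)\|-4\delta>\|F(\xi^{k+1})\|$. In the second, Lemma 4.1(c) gives, along $L_k$,
$$\|F(\xi^{k+1}+v)\|^2\ge\|F(\xi^{k+1})\|^2+(H/8-8)\|v\|^2.$$
Thus $\xi^{k+1}$ remains the unique minimizer on $L_k$, and the $\xi^k$ are the iterates of NNGCG(0) for $F$. The residual starts below $2H$ and is at least $H/2$ for $\lfloor H/4\rfloor$ steps. Scaling to $\|F''\|\le1$ completes the proof. □

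For the method with memory we need a map that gives equality in the estimates of Lemma 3.1. It sends part of a hyperplane onto a spherical cap.

**Notation.** From now on $e_0,\dots,e_{N+1}$ is an orthonormal basis of $\mathbb R^{N+2}$. In the examples, $V_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $V=V_{N+1}$. We fix a smooth nonincreasing function $\varphi$ with $\varphi(s)=1-s$ for $s\le\frac12$ and $\varphi(s)=0$ for $s\ge1$.

**Lemma 4.2.** *Let $0<t<q$, and let $M$ be an orthogonal map of $V$. There are constants $a,L>0$, depending only on $q$ and $t$, and a smooth $F_0\in\mathcal F_q$ with $\|F_0''\|\le L$, such that:*

(a) *For $\xi\in V$ we have $\|F_0(\xi)\|\ge1$ and $\|F_0(\xi)-\sigma\xi\|\le2$.*

(b) *If $f\in V$ is a unit vector and $x=(tf-\Delta(t)Mf)/\sigma$, then $F_0(x)=tf+g_0(t)e_0$. Moreover $\|F_0\|=1$ at all points of $V$ within distance $a$ of $x$.*

*Proof.* Fix $t<t_1<t_2<q$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to 1 on $[0,t_1]$ and to 0 beyond $t_2$. Define
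$$\tilde\Delta(\tau)=\int_0^\tau\zeta\Delta',\qquad\tilde g(\tau)=1+\int_0^\tau\zeta g_0'.$$
By (7), $\tilde\Delta'^2+\sigma\tilde g'^2\le q^2$ and $\tilde\Delta(\tau)\le q\tau$. Also $\tau^2+\tilde g(\tau)^2\ge1$, with equality for $\tau\le t_1$.

For $u\in V$ put $Z(u)=\tilde\Delta(\|u\|)Mu/\|u\|$ and $g(u)=\tilde g(\|u\|)$. Near zero, $\tilde\Delta(\tau)/\tau$ and $\tilde g(\tau)$ are smooth functions of $\tau^2$. Hence $Z$ and $g$ are smooth, with second derivatives bounded independently of $N$. Splitting $v\in V$ into radial and tangential parts gives
$$\|Z'(u)v\|^2+\sigma|g'(u)v|^2\le q^2\|v\|^2. \tag{8}$$
In particular, $X(u)=(u-Z(u))/\sigma$ is a diffeomorphism of $V$, and its inverse has Lipschitz constant at most $1+q$. Define
$$F_0\big(X(u)+se_0\big)=u+\big(g(u)+s\big)e_0.$$

We have $(F_0'-I)e_0=0$. On $V$, the matrix $F_0'-I$ has norm at most $q$, by (8) and Lemma 2.1(c). Thus $F_0\in\mathcal F_q$. The chain rule bounds $F_0''$ independently of $N$.

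Finally, $\|F_0(X(u))\|^2=\|u\|^2+g(u)^2$ and $F_0(X(u))-\sigma X(u)=Z(u)+g(u)e_0$. These identities give (a) and (b), with $a=(t_1-t)/2$. □

**Theorem 4.2.** *Assume either* (a) *$r=\infty$ and $q>q_*$, or* (b) *$1\le r\le\infty$ and $q\ge0.73$. For every $N\ge1$ there are a smooth $F\in\mathcal F_q$ on $\mathbb R^{N+2}$ and a starting point such that the first $N$ iterates of NNGCG($r$) are unique and*
$$\|F''\|\le C_qN,\qquad\|F(\xi^0)\|\le5,\qquad\|F(\xi^N)\|\ge\tfrac12.$$
*Consequently $N_r(q,h)\ge c_qh$ for some $c_q>0$ and all large $h$.*

*Proof.* Put $c(t)=\Delta(t)$ in case (a), and $c(t)=t\Delta(t)/\sqrt{t^2+\Delta(t)^2}$ in case (b). We first check that
$$2c(q)+\nu>1. \tag{9}$$
In case (a) this is the assumption $q>q_*$. In case (b) we may take $q=0.73$. The inequality $(1-\tau^2)^{-1/2}\ge1+\tau^2/2$ gives $D(q)\ge\frac\pi4q^2(1+q^2/8)>0.44$. Hence $2c(q)>0.75$, while $\nu>0.25$.

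Inequality (9) survives a small decrease of $q$. It therefore suffices, assuming (9) and $q>1/\sqrt2$, to construct $F\in\mathcal F_{q+O(\delta)}$ for every small $\delta>0$, with the implied constant independent of $N$.

By (9) we can fix $t\in(\sqrt\sigma,q)$ so close to $q$ that (6) holds with $c=c(t)$. Define $\alpha\in(0,\pi/2)$ by $t\sin\alpha=c$.

*(i) The points.* In case (a), let $w_1=e_1$ and, for $1\le k\le N$,
$$f_k=\cos\alpha\,w_k+\sin\alpha\,e_{k+1},\qquad w_{k+1}=-\sin\alpha\,w_k+\cos\alpha\,e_{k+1}.$$
By induction, $f_1,\dots,f_k,w_{k+1}$ is an orthonormal basis of $V_{k+1}$. We can therefore choose an orthogonal $M$ with $Mf_k=e_{k+1}$.

In case (b), let
$$f_k=\cos\alpha\,e_k+\sin\alpha\,e_{k+1},\qquad Mf_k=\sin\alpha\,e_k+\cos\alpha\,e_{k+1}.$$
The two families have the same Gram matrix, so $M$ extends to an orthogonal map. In this case $\tan\alpha=\Delta(t)/t<1$.

Take $F_0$ from Lemma 4.2 and put $x_k=(tf_k-\Delta(t)Mf_k)/\sigma$. The components along $e_{k+1}$ cancel, leaving
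$$x_k=\frac{t\cos\alpha}{\sigma}\,w_k\ \text{ in case (a)},\qquad x_k=\frac{t\cos2\alpha}{\sigma\cos\alpha}\,e_k\ \text{ in case (b)}.$$
In both cases $x_k\in V_k$, $\|x_k\|<1/\sigma$ and $\operatorname{dist}(x_k,V_{k-1})\ge a_1$, where $a_1\in(0,1)$ is independent of $k$ and $N$. The starting point will be $x_0=3e_1/\sigma$. The points $x_0,\dots,x_N$ are at mutual distance at least $a_1$.

*(ii) The minima.* Fix $0<\ell_0<\min(a,a_1/2,\delta/8)$ and let $\ell=\ell_0/N$. Put
$$F_1=(1-\omega)F_0,\qquad\omega(\xi)=\delta\sum_{k=1}^Nk\ell\,\varphi\!\left(\frac{\|\xi-x_k\|^2}{(k\ell)^2}\right).$$
The terms of $\omega$ have disjoint supports, and the $k$th support misses $V_{k-1}$. Hence $\|F_1'-I\|\le q+O(\delta)$ and $\|F_1''\|=O(1/\ell)$.

At points of $V$, we have $\|F_1\|=1-\omega$ inside the supports and $\|F_1\|\ge1$ outside them. Thus $x_k$ is the unique minimizer of $\|F_1\|$ on $V_k$, with value $1-\delta k\ell\ge\frac12$. For $v\in V_k$ with $\|v\|\le\ell/2$ we also have
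$$\|F_1(x_k+v)\|^2\ge\|F_1(x_k)\|^2+(\delta/\ell_0)\|v\|^2. \tag{10}$$

*(iii) The Jacobians.* For $k\ge1$, $F_1(x_k)$ is a positive multiple of the unit vector $e=tf_k+g_0(t)e_0$. This vector satisfies $\|P_{V_{k+1}}e\|=t$ and $(e,e_{k+1})=c$. Let $J_k$ be given by Lemma 2.3(b) with $W=V_k$ and $d=e_{k+1}$.

At the starting point, $F_1(x_0)=3e_1+b$ with $\|b\|\le2$. Put $J_0=I+be_1^{\mathrm T}/3$. Then $\|J_0-I\|<q$ and $J_0^{-1}F_1(x_0)=3e_1$.

Apply Lemma 4.1 to $F_1$ at $x_0,\dots,x_N$, with these matrices and $\rho=\delta\ell/4$. The resulting map $F$ belongs to $\mathcal F_{q+O(\delta)}$. For fixed $\delta$ it satisfies $\|F''\|=O(N)$.

For $k\ge1$, the point $x_k$ is still the unique minimizer on $V_k$. In its own ball this follows from (10) and Lemma 4.1(c), because $J_k^{\mathrm T}F_1(x_k)$ and $F_1'(x_k)^{\mathrm T}F_1(x_k)$ are both orthogonal to $V_k$. At points of $V_k$ in the earlier balls,
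$$\|F\|\ge1-\delta(k-1)\ell-2\rho>1-\delta k\ell.$$
The later balls miss $V_k$, and elsewhere $F=F_1$.

*(iv) The iteration.* Starting from $\xi^0=x_0$, the first search line is $V_1$, so $\xi^1=x_1$. Suppose that $\xi^k=x_k$ with $k<N$, and that $d^j$ is parallel to $e_j$ for $j\le k$.

By the choice of $J_k$, we have $p^k\in V_{k+1}\setminus V_k$. In case (b) also $p^k\in\operatorname{span}\{e_k,e_{k+1}\}$. In both cases $d^{k+1}$ is therefore parallel to $e_{k+1}$. The next search space is contained in $V_{k+1}$ and contains $x_{k+1}$. Hence $\xi^{k+1}=x_{k+1}$.

This proves the three inequalities. The bound on $N_r$ follows by scaling with $s=C_qN$. □

**Remark.** After scaling, the examples satisfy $\|F'(\xi)-F'(\xi')\|\le2\|\xi-\xi'\|^\gamma$ for every $0<\gamma\le1$. Theorem 4.1 of [1] gives them the rate $1-\varepsilon$, with $\varepsilon$ at least of order $1/h$. Their residual falls by only a bounded factor during a number of steps of order $h$. Thus this order of $\varepsilon$ cannot be improved for any $\gamma$, even if all directions are retained.

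## 5. The method with a proximal term

In Theorem 4.2 the iterates move far while the residual hardly decreases. A penalty on the step prevents this. Fix $\lambda>0$, take $r=\infty$, and replace the function minimized in step 3 of Algorithm 1.1 by
$$\|F(\xi)\|^2+\lambda\|\xi-\xi^k\|^2. \tag{11}$$

**Theorem 5.1.** *For each fixed $\lambda>0$, this method converges uniformly on $\mathcal F_q$ if $q<\sqrt3/2$. It does not do so if $q>\sqrt3/2$.*

*Proof.* Suppose that convergence is not uniform. After scaling, there is for every $m$ a run with $\|F(\xi^k)\|=1$ and $\|F(\xi^{k+m})\|^2>1-m^{-2}$. By (11), these $m$ steps satisfy $\lambda\sum\|\xi^{j+1}-\xi^j\|^2\le m^{-2}$. Their total length thus tends to zero as $m\to\infty$. Hence $F(\xi^j)=e+o(1)$ throughout, where $e=F(\xi^k)$.

Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{d^1,\dots,d^j\}$. By Bessel's inequality, there is an index $j$ with $k<j<k+m$ for which $Q=P_{j+1}-P_j$ satisfies $Qe=o(1)$. Put
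$$u=F'(\xi^j)^{\mathrm T}F(\xi^j),\qquad v=-\sigma p^j,\qquad t=\|P_je\|.$$
Both $u$ and $v$ lie within $q+o(1)$ of $e$. Also $P_{j+1}v=v$, and minimality gives $P_ju=-\lambda(\xi^j-\xi^{j-1})=o(1)$. Therefore
$$\|Qu\|^2\le q^2-t^2+o(1),\qquad\|Qv\|^2\le t^2-\sigma+o(1),\qquad(Qu,Qv)=\sigma+o(1).$$
It follows that $2\sigma\le q^2-\sigma$, that is, $q\ge\sqrt3/2$.

Now let $q>\sqrt3/2$. Fix $N$ and a small $\delta>0$, and put $e=(e_0+e_1)/\sqrt2$. We use Lemma 2.3(b) with $\sqrt3/2$ in place of $q$, and with $W=V_k$, $d=e_{k+1}$. Here $t=1/\sqrt2$. For $k\ge1$ we have $c=0$ and $A=B=\frac12$, and for $k=0$ we have $c=t$. Thus (6) holds in each case, and we obtain matrices $\bar J_0,\dots,\bar J_N$. Define
$$F_0(\xi)=\xi+\Big(H-\frac{(\xi,e_1)}{\sqrt2}-\omega(\xi)\Big)e,\qquad\omega(\xi)=\frac\delta N\sum_{k=1}^Nk\,\varphi(4\|\xi-e_k\|^2).$$
Then $\|F_0'-I\|\le1/\sqrt2+O(\delta)$. We let $H\to\infty$ with everything else fixed.

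On $V$ we have $\|F_0\|^2=(H-\omega)^2+\|\xi-(\xi,e)e\|^2$. Subtract $H^2$ from (11), formed with $F_0$, and divide by $2H$. The result is at least $-\omega$ on $V$, and it equals $-\omega+O(1/H)$ in $C^2$ on bounded sets. On $V_k$, the function $-\omega$ has the unique nondegenerate minimizer $e_k$.

Starting from $\xi^0=0$, successive minimization on $V_1,\dots,V_N$ therefore gives unique points $\xi^k=e_k+O(1/H)$. In a fixed neighbourhood of $\xi^k$ in $V_k$, the function minimized grows quadratically, with a coefficient of order $H$.

Put $\hat e_k=F_0(\xi^k)/\|F_0(\xi^k)\|=e+O(1/H)$ and $a_k=P_{V_k}F_0'(\xi^k)^{\mathrm T}\hat e_k$. By stationarity, $a_k=O(1/H)$. Choose an orthogonal $R_k=I+O(1/H)$ with $R_ke=\hat e_k$, and let
$$J_k=R_k\bar J_k+\hat e_ka_k^{\mathrm T}.$$
Then $J_k^{-1}\hat e_k$ is parallel to $\bar J_k^{-1}e\in V_{k+1}\setminus V_k$, and $(J_k-F_0'(\xi^k))^{\mathrm T}\hat e_k\perp V_k$.

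Apply Lemma 4.1 at the points $\xi^k$, with $\rho=\delta/(4N)$. For small $\delta$ and large $H$ we obtain $F\in\mathcal F_q$. By Lemma 4.1(c), $\xi^k$ remains the strict minimizer on $V_k$ within its own ball. On $V_k$ in the earlier balls, $\|F\|\ge H-\delta(k-\frac12)/N$, whereas the value minimized equals $(H-\delta k/N)^2+O(1)$ at $\xi^k$. The later balls miss $V_k$.

Thus the $\xi^k$ are the iterates for $F$, and $\|F(\xi^N)\|/\|F(\xi^0)\|\to1$ as $H\to\infty$. Since $N$ is arbitrary, (3) fails. □

## 6. Conclusions

On the class $\|F'-I\|\le q$, with exact Newton directions, the Hölder assumption in the global convergence theorem of [1] can be dropped for $q<1/\sqrt2$. If all directions are retained, it can be dropped for $q<q_*$. Above these respective values, the line search method and the untruncated method can need order $h$ steps, the most that theorem allows. Unlimited memory thus moves the threshold only from about $0.7071$ to about $0.7136$, while any fixed proximal term moves it on to $\sqrt3/2$.

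The behaviour exactly at the thresholds has not been decided. For finite $r\ge1$ the transition has only been located between $1/\sqrt2$ and $0.73$. All examples use nonsymmetric Jacobians, so the thresholds for gradient systems may be larger.
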